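\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\gr}{\mathsf{g}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{Gap-free error estimates for non-symmetric principal eigenvalues in local Galerkin spaces: application to reactor cores of arbitrary size}
\author{Claude}
\date{Autonomous unpublished manuscript}

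\begin{document}
\maketitle

\begin{abstract}
We study the Galerkin approximation of the principal eigenvalue of non-symmetric cooperative elliptic systems, such as the multigroup neutron diffusion equations, on cores made of arbitrarily many unit cells. The systems are coercive and uniformly coupled, with bounded cellwise constant coefficients and Robin or Neumann boundary conditions. The Galerkin space is only required to contain the affine functions and to have a stable projection which is local at a sufficiently small scale. We prove that the discrete eigenvalue of smallest modulus is then positive and simple. Its error is bounded by a constant times the product of the local relative approximation errors of the direct and adjoint eigenvectors, and also by a constant times the product of two local relative residuals. Neither the scale nor the constants depend on the size of the core, on the spectral gap, or on the condition number of the eigenvalue. The result applies to finite elements and to localized reduced bases. It yields a single space of dimension $O(K|\log\epsilon|^q)$ which gives accuracy $\epsilon$ for all admissible loadings of a core with $K$ cells. In contrast, we show that a space of global snapshots can miss the multiplication factor by a factor of three at one of its own snapshot parameters.
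\end{abstract}

\section{Introduction}

This work concerns the approximation of the principal eigenvalue of a parametrized non self-adjoint elliptic system on a large domain. The motivating example is the criticality problem for a nuclear core, whose multiplication factor $k$ must be evaluated for a great many loading patterns when the core is optimized.

Conjungo Taumhas, Dusson, Ehrlacher, Leli\`evre and Madiot~\cite{CDELM} proposed to project this problem on the span of direct and adjoint snapshots. Their analysis leaves three points open. The Perron--Frobenius property of the reduced problem is assumed~\cite[Assumption~2.5]{CDELM}. The {\it a priori} estimate is asymptotic, and involves a parameter-dependent constant and a reduced inf-sup constant~\cite[Remark~2.6]{CDELM}. The {\it a posteriori} estimate contains a prefactor, which is tied to the spectral gap and is estimated heuristically. The gap is a real obstacle here, because it closes as the core grows. For symmetric problems, the min-max principle bounds the eigenvalue error whatever the gap. We ask what replaces this principle without symmetry.

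The theory of Babu\v{s}ka and Osborn~\cite{BO} treats a fixed operator, and its constants and mesh thresholds depend on the resolvent around the eigenvalue. We refer to~\cite{JM} for {\it a priori} estimates in neutronics, and to~\cite{Giani,GP,WBY} for error estimators and adaptivity for isolated eigenvalues or clusters. A discrete Perron--Frobenius theorem is known for linear finite elements when the stiffness matrix is an irreducible M-matrix~\cite{Huang}, and Collatz--Wielandt type bounds have recently been studied under discrete positivity assumptions in~\cite{IV}. In general, however, the discrete maximum principle fails~\cite{DDS}, although on a fixed domain some positivity survives away from the source~\cite{LP}. Let us also mention localized model reduction~\cite{Buhr}, and the multiscale method of~\cite{LLL}, whose convergence analysis concerns the periodic self-adjoint case. We are not aware of an earlier quadratic error estimate for non-symmetric principal eigenvalues which is uniform in the size of the domain and in the gap.

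We make three contributions. They concern the coercive cooperative systems of Assumption~\ref{ass}, and the Galerkin spaces which are local, at a small enough scale, in the sense of Definition~\ref{def:local}. First, we prove that the reduced problem has the Perron--Frobenius property, with no sign condition on its matrices. Second, we prove {\it a priori} and {\it a posteriori} estimates of product form. In both results, the constants depend on local data only (Theorem~\ref{th:main}). Third, we draw the consequences for reduced bases. Any family of snapshots can be localized so that the theorem applies (Proposition~\ref{prop:loc}), and polylogarithmically many functions per cell suffice for all loadings at once (Theorem~\ref{th:dim}). Without localization, the method of~\cite{CDELM} can return a spurious eigenvalue at a snapshot parameter (Proposition~\ref{prop:counter}). Our constants are uniform but not numerically explicit, and Dirichlet boundary conditions are not treated.

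The article is organized as follows. Section~\ref{sec:context} describes the problem and its approximation, and states the main theorem. The Perron--Frobenius property is proved in Section~\ref{sec:PF}, and the error estimates in Section~\ref{sec:err}. Section~\ref{sec:app} contains the applications to loading patterns.

\section{Local Galerkin method for non-symmetric eigenvalue problems}\label{sec:context}

This section sets up the framework. The reference problem is given in Section~\ref{sec:ref}, the reduced-order model and the main theorem in Section~\ref{sec:rom}, and the construction of reduced spaces in Section~\ref{sec:choice}.

\subsection{Reference problem}\label{sec:ref}

Let $d\in\{2,3\}$. A \emph{core} is a connected Lipschitz domain $\Omega\subset\R^d$ which is the interior of a union of $K$ closed unit cubes of the lattice $\mathbb Z^d$, called \emph{cells}. We write $c\sim c'$ if the cells $c$ and $c'$ intersect, which includes $c=c'$, and $|c-c'|$ for the associated graph distance. The unions of the cells at distance at most $1$ and $2$ from $c$ are denoted by $c^+$ and $c^{++}$. Since $\Omega$ is Lipschitz, the cells around a vertex are connected through faces. Hence $c^+$ and $c^{++}$ are connected through faces. They have finitely many possible shapes, so they satisfy a uniform Poincar\'e inequality. We write $\|\cdot\|_\omega$ for the norm of $L^2(\omega)$, $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(\Omega)$, and $m_c(v)=\int_c v$.

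There are $G\ge1$ energy groups. A \emph{loading} $\mu$ consists of a constant $\kappa\ge0$ and of cellwise constant coefficients $D_g,\sigma_g\in\R$, $\xi_g,\xi_g'\in\R^d$ and $\Sigma,F\in\R^{G\times G}$, where $\Sigma$ has zero diagonal. For scalar functions we set
\[
a_g(v,w)=\int_\Omega\Big(D_g\nabla v\cdot\nabla w+(\xi_g\cdot\nabla v)w+v\,(\xi'_g\cdot\nabla w)+\sigma_gvw\Big)+\kappa\int_{\partial\Omega}vw,
\]
and on $H^1(\Omega)^G$ we set
\[
a(v,w)=\sum_{g=1}^Ga_g(v_g,w_g)-(\Sigma v,w),\qquad b(v,w)=(Fv,w).
\]
In neutronics, $\Sigma$ describes scattering, $F$ describes fission, the drifts $\xi_g,\xi_g'$ vanish, and $\kappa=1/2$ gives the void boundary condition. We keep the drifts in order to cover convection-diffusion operators too.

\begin{assumption}\label{ass}
Let $\alpha\in(0,1)$ and $R\ge0$ be fixed. The loading is \emph{admissible}, that is:
\begin{itemize}
\item[(i)] all coefficients are bounded in modulus by $1/\alpha$, $D_g\ge\alpha$, and $a(v,v)\ge\alpha\|v\|_{H^1(\Omega)}^2$ for all $v$;
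\item[(ii)] the entries of $\Sigma$ and $F$ are nonnegative;
\item[(iii)] $\Sigma_{g+1,g}\ge\alpha$ on every cell for $g<G$, and every cell is within distance $R$ of a \emph{fuel cell}, that is, a cell where $F_{1G}\ge\alpha$.
\end{itemize}
\end{assumption}

Condition (iii) says that neutrons slow down everywhere and that reflectors have bounded thickness. Each form $a_g$ is coercive by (i). The adjoint problem satisfies the same assumption once the order of the groups is reversed, so all our statements have adjoint counterparts.

The reference problem is to find the eigenvalue $\lambda$ of smallest modulus, and associated eigenvectors $u,u^*\in H^1(\Omega)^G$, such that
\begin{equation}\label{eq:ref}
a(u,w)=\lambda\,b(u,w),\qquad a(w,u^*)=\lambda\,b(w,u^*)\qquad\forall w\in H^1(\Omega)^G.
\end{equation}
This eigenvalue is positive and simple, and $u,u^*$ can be chosen positive. These classical facts are also a special case of Section~\ref{sec:PF} and Lemma~\ref{lem:lift}. The multiplication factor is $k=1/\lambda$. The subscript $\mu$ is omitted whenever possible.

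\begin{remark}
Assumption~\ref{ass} controls neither the gap nor the conditioning. Take $\Omega=(0,L)\times(0,1)$, $G=1$, $D_1=\sigma_1=F=1$, $\xi_1=-\xi_1'=(1/2,0)$ and $\kappa=0$. Conjugation by $e^{x_1/2}$ turns the operator into the Neumann operator $-\Delta+5/4$. Thus the gap is $\pi^2/L^2$, $u=e^{x_1/2}$, $u^*=e^{-x_1/2}$, and the condition number is $\|u\|\|u^*\|/(u,u^*)=2\sinh(L/2)/L$.
\end{remark}

\subsection{Reduced-order model}\label{sec:rom}

Let $H\le1/8$ be the inverse of an integer. We divide each cell into cubes $Q$ of side $H$, called \emph{boxes}, and denote by $Q^+$ the union of the boxes which meet $Q$. Let $\tn{v}_\omega^2=\|\nabla v\|_\omega^2+H^{-2}\|v\|_\omega^2$.

\begin{definition}\label{def:local}
Let $\beta\ge1$. A closed subspace $W\subset H^1(\Omega)$ is \emph{$(H,\beta)$-local} if it contains the affine functions and if there is a linear projection $\Pi$ from $H^1(\Omega)$ onto $W$ such that $\tn{\Pi v}_Q\le\beta\tn{v}_{Q^+}$ for all $v$ and all boxes $Q$.
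\end{definition}

The space $H^1(\Omega)$ is local for every $H$, with $\Pi=I$. By the Scott--Zhang projection~\cite{SZ}, so is a Lagrange finite element space on a shape-regular simplicial mesh with diameters at most $H/2$, with $\beta$ depending only on the degree and on the shape regularity.

We call $(d,G,\alpha,R,\beta)$ the \emph{data}. Unless otherwise stated, $C$ denotes positive constants which depend only on the data, and $x\asymp y$ means $y/C\le x\le Cy$. Since $I-\Pi$ vanishes on $W$, which contains the constants, we have for all $w\in W$
\begin{equation}\label{eq:Pi}
\tn{v-\Pi v}_Q\le C\|\nabla(v-w)\|_{Q^+},\qquad\text{hence}\qquad \|v-\Pi v\|_{H^1(c)}\le C\|v-w\|_{H^1(c^+)}.
\end{equation}

The reduced space is $\V=W^G$, and $\Pi$ acts componentwise. The reduced problem is to find the eigenvalue $\lambda_N$ of smallest modulus, and eigenvectors $u_N,u_N^*\in\V$, such that
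\begin{equation}\label{eq:red}
a(u_N,w)=\lambda_N\,b(u_N,w),\qquad a(w,u_N^*)=\lambda_N\,b(w,u_N^*)\qquad\forall w\in\V.
\end{equation}
We set $k_N=1/\lambda_N$ and $\ell_N=a-\lambda_Nb$. Approximation errors and residuals are measured locally, relative to the local size of the flux:
\[
\varepsilon_N=\max_c\ \inf_{v\in\V}\frac{\|u-v\|_{H^1(c^+)}}{\|u\|_c},\qquad
r_N=\max_c\ \sup_{w}\frac{\ell_N(u_N,w)}{\|u_N\|_c\,\|w\|_{H^1(\Omega)}}.
\]
The supremum is over the nonzero $w\in H^1(\Omega)^G$ which vanish outside $c^+$. The quantities $\varepsilon_N^*$ and $r_N^*$ are defined in the same way from $u^*$, $u_N^*$ and $\ell_N(w,u_N^*)$.

\begin{theorem}\label{th:main}
There are $H_0>0$ and $C>0$, depending only on $(d,G,\alpha,R,\beta)$, such that the following holds for every core, every admissible loading and every $(H,\beta)$-local space $W$ with $H\le H_0$.
\begin{itemize}
\item[(i)] Problem~\eqref{eq:red} has a unique eigenvalue of smallest modulus. It is positive and algebraically simple, and $u_N$, $u_N^*$ can be chosen with positive mean in every cell and every group.
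\item[(ii)] $|k-k_N|\le C\,\varepsilon_N\,\varepsilon_N^*$.
\item[(iii)] $|k-k_N|\le C\,r_N\,r_N^*$.
\end{itemize}
\end{theorem}

\begin{remark}
The discretization error may be much larger than the gap, and $u_N$ need not be close to $u$. The theorem is therefore not a perturbation result for an isolated eigenvalue. It also applies to a high-fidelity finite element space, for which it gives the analogue of~\cite[Assumption~2.1]{CDELM} with a mesh size independent of the core.
\end{remark}

The proof is postponed to Sections~\ref{sec:PF} and~\ref{sec:err}.

\subsection{Choice of the reduced space: localized snapshots}\label{sec:choice}

We cut snapshots into pieces with the folding projections of Coifman and Meyer~\cite{CM}. On a box $Q$ with rescaled coordinates $t\in[0,1]^d$, let $R_i$ be the reflection $t_i\mapsto1-t_i$ and
\[
J_iv=\cos(\pi t_i)\,v+\sin(\pi t_i)\,v\circ R_i .
\]
If $x$ is the vertex of $Q$ with coordinates $(n_1,\dots,n_d)\in\{0,1\}^d$, we set $\Theta_xv=\prod_i\frac12\big(I+(-1)^{n_i}J_i\big)v$ on $Q$. We set $\Theta_xv=0$ outside the union $\omega_x$ of the boxes containing $x$.

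\begin{proposition}\label{prop:loc}
For each vertex $x$, let $W_x$ be any finite-dimensional subspace of $\Theta_xH^1(\Omega)$ which contains the images under $\Theta_x$ of the affine functions. Then $W=\bigoplus_xW_x$ is $(H,\beta)$-local, with $\beta$ depending only on $d$.
\end{proposition}

\begin{remark}
The constants of Theorem~\ref{th:main} are thus unaffected by enrichment. Let $H\le H_0$, and add $\Theta_xu_{\mu,g}$ and $\Theta_xu^*_{\mu,g}$ to $W_x$ for all $x$ and $g$. Then $u_\mu,u_\mu^*\in\V$. By parts (i) and (ii), $k_N=k$ and $r_N=r_N^*=0$ at $\mu$, and this remains true after any further enrichment. A greedy algorithm driven by $r_Nr_N^*$ is therefore well defined at each step and terminates on any finite training set.
\end{remark}

\begin{proof}
The $J_i$ are commuting involutions, bounded for $\tn{\cdot}_Q$ by an absolute constant. Hence $\sum_x\Theta_x=I$, $\Theta_x^2=\Theta_x$ and $\Theta_x\Theta_y=0$ for $x\ne y$. We have $J_iv=v$ on the face $t_i=0$ and $J_iv=-v$ on the face $t_i=1$. So the trace of $\Theta_xv$ vanishes on the faces which do not contain $x$. On a face which contains $x$, it is obtained by applying the tangential factors to the trace of $v$, and is the same from both sides. Thus $\Theta_xv\in H^1(\Omega)$. Let $\Pi_x$ be the orthogonal projection onto $W_x$ for $\tn{\cdot}_{\omega_x}$. Then $\Pi=\sum_x\Pi_x\Theta_x$ is a projection onto $W$, and $\tn{\Pi v}_Q\le\sum_{x\in Q}\tn{\Theta_xv}_{\omega_x}\le\beta\tn{v}_{Q^+}$.
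\end{proof}

\section{Perron--Frobenius property of the reduced problem}\label{sec:PF}

We now prove part (i) of Theorem~\ref{th:main}. Section~\ref{sec:aux} collects estimates for one group. In Section~\ref{sec:mp}, we find a cone which is preserved by the discrete solution operator, although the cone of nonnegative functions in general is not. The groups are coupled in Section~\ref{sec:multi}.

\subsection{Local and weighted estimates}\label{sec:aux}

Fix a group $g$. For $\tau\ge1$, let $a_g^\tau=a_g+\tau(\cdot,\cdot)$, and define $S_\tau$ on $L^2(\Omega)$ by $a_g^\tau(S_\tau f,w)=(f,w)$ for all $w\in H^1(\Omega)$. Infima of functions are essential infima.

\begin{lemma}\label{lem:DGM}
There is $C_\tau\ge2$, depending on $\tau$ and on the data, such that $v=S_\tau f$ satisfies
\[
\|v\|_{L^\infty(c)}\le C_\tau\big(\|v\|_{c^+}+\|f\|_{c^+}\big).
\]
If $f\ge0$, then $v\ge0$ and $\|v\|_c\le C_\tau\inf_{c'}v$ for $c\sim c'$. The same holds for the adjoint $S_\tau^*$.
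\end{lemma}

\begin{proof}
Positivity follows by testing with the negative part $v^-$. Near an interior point, the two estimates are the local boundedness theorem and the weak Harnack inequality~\cite[Theorems~8.17 and~8.18]{GT}. These hold for uniformly elliptic operators in divergence form with bounded coefficients. The first allows sources in $L^p$ with $p>d/2$, and the second bounds the $L^p$ norm of a nonnegative supersolution by its infimum for $p<d/(d-2)$. The value $p=2$ is allowed in both.

Near a boundary point, flatten the boundary by a bi-Lipschitz map. For a test function $w$ supported in the chart, the boundary term becomes
\[
\int_{x_d=0}\tilde\kappa(x')\,vw=-\int_{x_d>0}\tilde\kappa(x')\,(w\,\partial_dv+v\,\partial_dw)
\]
with $\tilde\kappa$ bounded. After even reflection, $v$ solves an interior equation of the same type. We conclude by covering $c\cup c'$ with finitely many overlapping neighbourhoods. The constants are uniform because there are finitely many local geometries.
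\end{proof}

\begin{lemma}\label{lem:eta}
There is a function $\eta=\eta(H)$, depending only on the data and tending to $0$ with $H$, such that if $a_g(v,w)=(f,w)$ for all $w\in H^1(\Omega)$, then
\[
\|v-\Pi v\|_{H^1(c)}\le\eta\,\big(\|v\|_{H^1(c^+)}+\|f\|_{c^+}\big).
\]
\end{lemma}

\begin{proof}
We may fix $c$ and the shape of $c^+$, and assume that the bracket equals $1$. Let $\chi$ be a Lipschitz cut-off which equals $1$ within distance $1/4$ of $c$ and $0$ beyond distance $1/2$, for the maximum norm. We claim that the fields $\chi\nabla v$ form a precompact subset of $L^2(c^+)^d$.

Indeed, from any sequence $v_n$ we can extract a subsequence along which the coefficients on $c^+$ converge and $v_n\to v$ weakly in $H^1$, hence strongly in $L^2$ on the cells of $c^+$ and on their faces. Test the equation of $v_n$ with $\chi^2(v_n-v)$. All terms tend to zero except possibly $\int\chi^2D_{g,n}\nabla v_n\cdot\nabla(v_n-v)$, so this one does too. Thus $\chi\nabla v_n\to\chi\nabla v$ strongly.

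For any $\epsilon>0$, the precompact set has a finite $\epsilon$-net of Lipschitz fields, with Lipschitz constants at most $L_\epsilon$. Apply~\eqref{eq:Pi} on each box of $c$, with an affine $w$ whose gradient is the value of the nearest such field at the centre of the box. This gives $\|v-\Pi v\|_{H^1(c)}\le C(\epsilon+HL_\epsilon)$.
\end{proof}

For $\gamma\ge2$, a \emph{$\gamma$-weight} is a positive family $\rho=(\rho_c)$ with $\rho_c\le\gamma\rho_{c'}$ for $c\sim c'$. We set
\[
\|v\|_\rho^2=\sum_c\rho_c^2\|v\|_{H^1(c)}^2,\qquad |v|_\rho^2=\sum_c\rho_c^2\|v\|_c^2 .
\]
The next lemma combines exponential weights~\cite{CT} with the superapproximation argument of Nitsche and Schatz~\cite{NS}.

\begin{lemma}\label{lem:weight}
For each $\gamma\ge2$, there are $\tau=\tau(\gamma)\ge1$, $H_1>0$ and $C$, depending on $\gamma$ and on the data, with the following property. Let $P$ be the Ritz projection onto $W$, defined by $a_g^\tau(v-Pv,w)=0$ for all $w\in W$. Then for $H\le H_1$ and every $\gamma$-weight $\rho$,
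\begin{itemize}
\item[(i)] $\|v\|_\rho\le C\sup_{w\in H^1(\Omega)}a_g^\tau(v,w)/\|w\|_{1/\rho}$;
\item[(ii)] $\|v-Pv\|_\rho\le C\|v-\Pi v\|_\rho$;
\item[(iii)] $\|S_\tau f\|_\rho\le C|f|_\rho$ and $\|(I-P)S_\tau f\|_\rho\le C\eta\,|f|_\rho$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\log\varrho$ be the cellwise multilinear function whose value at a vertex is the largest $\log\rho_c$ over the cells containing this vertex. Then $\rho_c\le\varrho\le\gamma\rho_c$ on $c$, and $|\nabla\varrho|\le C\varrho$. Put $X=\|\varrho\nabla v\|$ and $Y=\|\varrho v\|$. With constants independent of $\tau$, we have
\[
a_g^\tau(v,\varrho^2v)\ge\alpha X^2-CXY+(\tau-C)Y^2 .
\]
Suppose now that $v\in W$, and let $\zeta=(I-\Pi)(\varrho^2v)$. Let $\varrho_Q$ be a value of $\varrho$ in $Q$. Using~\eqref{eq:Pi} with $w=\varrho_Q^2v$, we get $\tn{\zeta}_Q\le C\varrho_Q^2\big(H\|\nabla v\|_{Q^+}+\|v\|_{Q^+}\big)$. If $\tau H\le1$, the trace inequality $\|w\|_{\partial Q}^2\le CH\tn{w}_Q^2$ yields
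\[
|a_g^\tau(v,\zeta)|\le C\sum_Q\|v\|_{H^1(Q)}\tn{\zeta}_Q\le C(X+Y)(HX+Y),
\]
again with $C$ independent of $\tau$. Choose $\tau$ large and then $H_1$ small. Then $a_g^\tau(v,\varrho^2v)\ge\frac\alpha2(X^2+Y^2)$ for all $v\in H^1(\Omega)$, and $a_g^\tau(v,\Pi(\varrho^2v))\ge\frac\alpha2(X^2+Y^2)$ for all $v\in W$. By~\eqref{eq:Pi}, both test functions have $\|\cdot\|_{1/\rho}$ norm at most $C\|v\|_\rho$.

The first bound gives (i). The second, applied to $Pv-\Pi v$ and combined with $|a_g^\tau(v,w)|\le C\|v\|_\rho\|w\|_{1/\rho}$, gives (ii). Finally, (iii) follows from (i), (ii) and Lemma~\ref{lem:eta}.
\end{proof}

At most $(2n+1)^d$ cells lie within distance $n$ of a given cell, so that
\begin{equation}\label{eq:sum}
\sum_{c'}2^{-|c-c'|}\le C .
\end{equation}

\subsection{A maximum principle in the mean}\label{sec:mp}

We first check that the continuous operator tolerates a small negative part in the source. Let $\gr_\tau(c,c')=(S_\tau1_{c'},1_c)$.

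\begin{lemma}\label{lem:cont}
We have $\gr_\tau(c,c)\ge1/C$, with $C$ depending also on $\tau$. If $f$ is supported in $c'$ and $\|f^-\|\le m_{c'}(f)/(2C_\tau)$, then $S_\tau f\ge0$ and, for all $c\sim c''$,
\[
\|S_\tau f\|_c\le2C_\tau\inf_{c''}S_\tau f,\qquad m_c(S_\tau f)\ge\frac{\gr_\tau(c,c')}{2C_\tau}\,m_{c'}(f).
\]
\end{lemma}

\begin{proof}
By coercivity, $\gr_\tau(c,c)\ge\alpha\|S_\tau1_c\|_{H^1}^2$. This is bounded below, as we see by testing with a fixed bump function in $c$. For $\phi\ge0$ and $h=S_\tau^*\phi$, Lemma~\ref{lem:DGM} gives
\[
(f^-,h)\le\|f^-\|\,\|h\|_{c'}\le\tfrac12m_{c'}(f^+)\inf_{c'}h\le\tfrac12(f^+,h).
\]
Hence $\frac12S_\tau f^+\le S_\tau f\le S_\tau f^+$, and the first inequality follows from Lemma~\ref{lem:DGM}. The second follows from $m_c(S_\tau f^+)=(f^+,S_\tau^*1_c)$ and $\inf_{c'}S_\tau^*1_c\ge\gr_\tau(c,c')/C_\tau$.
\end{proof}

Let $C_1$ be the constant of Lemma~\ref{lem:DGM} for $\tau=1$. For $0<\theta\le1/(2C_1)$, we define two closed, convex and pointed cones in $L^2(\Omega)$:
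\begin{align*}
\cK&=\big\{v:\ \|v\|_c\le4C_1m_c(v)\ \text{ and }\ \|v^-\|_c\le\theta\,m_c(v)\ \text{ for all }c\big\},\\
\cH&=\big\{v:\ \|v\|_c\le3C_1m_{c'}(v)\ \text{ and }\ \|v^-\|_c\le\tfrac\theta2\,m_c(v)\ \text{ for all }c\sim c'\big\}.
\end{align*}
The cone $\cK$ is stable under multiplication by nonnegative cellwise constant functions. Since $\Omega$ is connected, a nonzero element of $\cH$ has positive mean in every cell, and so lies in the interior of $\cK$. Define $\Gamma_gf\in W$ by $a_g(\Gamma_gf,w)=(f,w)$ for all $w\in W$.

\begin{proposition}[Maximum principle in the mean]\label{prop:mp}
There is $\alpha_0>0$, depending only on the data, such that if $H$ is small enough in terms of $\theta$ and the data, then for all $f\in\cK$ and all cells $c$,
\[
\Gamma_gf\in\cH\qquad\text{and}\qquad m_c(\Gamma_gf)\ge\alpha_0\,m_c(f).
\]
\end{proposition}

\begin{proof}
We write the discrete operator in terms of a continuous one and of a small error which decays faster. Let $U=S_1$, $\gr=\gr_1$, $\tau=\tau(2C_1)$ and $E=(P-I)S_\tau$. The function $w=\Gamma_gf$ satisfies $w=PS_\tau(f+\tau w)$, that is,
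\[
\big(I-(\tau-1)S_\tau\big)w=S_\tau(f+w)+E(f+\tau w).
\]
By the resolvent identity, the operator on the left has inverse $I+(\tau-1)U$, and $(I+(\tau-1)U)S_\tau=U$. With $Z=(I+(\tau-1)U)E$, we obtain
\begin{equation}\label{eq:split}
w=(U+Z)f+(U+\tau Z)w .
\end{equation}

Let us bound $Z$. By Lemma~\ref{lem:DGM}, $\gr$ changes at most by the factor $C_1$ when one of its arguments is moved to a neighbouring cell. In particular $\gr(c,c')\ge C_1^{-|c-c'|}/C$. By the same lemma, for any $\phi\in L^2(\Omega)$,
\[
\|U\phi\|_c\le\big\|U|\phi|\big\|_c\le C_1\big(|\phi|,U^*1_c\big)\le C_1^2\sum_{c''}\gr(c,c'')\|\phi\|_{c''}.
\]
Let $f\in\cK$ be supported in one cell $c'$. Lemma~\ref{lem:weight}(iii), with $\rho_c=(2C_1)^{|c-c'|}$, gives $\|Ef\|_c\le C\eta\,(2C_1)^{-|c-c'|}\|f\|$. Since $\gr(c,c'')\le C_1^{|c''-c'|}\gr(c,c')$, we deduce from~\eqref{eq:sum} that $\|Zf\|_c\le C\eta\,\gr(c,c')\|f\|$. As $\|f\|\le4C_1m_{c'}(f)$, Lemma~\ref{lem:cont} shows that for $H$ small enough
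\[
\tau\|Zf\|_c\le C\eta\,m_c(Uf)\le\tfrac\theta3\,m_c(Uf)\qquad\text{for all }c .
\]

Let $v$ be either $(U+Z)f$ or $(U+\tau Z)f$. Since $Uf\ge0$ and $\theta/3\le1/12$, we have $m_c(v)\ge\frac{11}{12}m_c(Uf)$ and $\|v^-\|_c\le\frac\theta2m_c(v)$. For $c''\sim c$, we also have $\|v\|_c\le\frac{13}{12}\,2C_1m_{c''}(Uf)\le3C_1m_{c''}(v)$. Thus $v\in\cH$. Summing over $c'$, we find that $U+Z$ and $U+\tau Z$ map $\cK$ into $\cH$.

Finally, the norm of $U+\tau Z$ on $L^2(\Omega)$ is at most $(1+\alpha)^{-1}+C\eta<1$ for small $H$. By~\eqref{eq:split}, $w=\sum_{n\ge0}(U+\tau Z)^n(U+Z)f$ belongs to $\cH$ for every $f\in\cK$. Moreover $m_c(w)\ge\frac{11}{12}m_c(U(1_cf))\ge\alpha_0m_c(f)$ by Lemma~\ref{lem:cont}.
\end{proof}

\subsection{The multigroup problem}\label{sec:multi}

We use the Krein--Rutman theorem in the following form~\cite[Theorems~19.2 and~19.3]{Deimling}. Let a compact operator preserve a closed, convex, pointed cone with nonempty interior. If its spectral radius is positive, it is an eigenvalue with an eigenvector in the cone. If the operator maps the nonzero elements of the cone into its interior, then the spectral radius is positive and algebraically simple, and all other eigenvalues have smaller modulus.

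\begin{proof}[Proof of Theorem~\ref{th:main}(i)]
Define the compact operator $T$ on $L^2(\Omega)^G$ by $Tv\in\V$ and $a(Tv,w)=b(v,w)$ for all $w\in\V$. The eigenvalues of~\eqref{eq:red} are the inverses of its nonzero eigenvalues.

Let $\Gamma=\mathrm{diag}(\Gamma_g)$. The operator $\Gamma\Sigma$ preserves $\cK^G$. If its spectral radius were at least $1$, we would have $v=t\Gamma\Sigma v$ for some $v\neq0$ and $t\in(0,1]$. This gives $t\,a(v,v)+(1-t)\sum_ga_g(v_g,v_g)=0$, against coercivity. Hence $T=\sum_{n\ge0}(\Gamma\Sigma)^n\Gamma F$ maps $\cK^G$ into $\cH^G$. For $v\in\cK^G$, the function $w=Tv=\Gamma(\Sigma w+Fv)$ satisfies
\begin{equation}\label{eq:chain}
m_c(w_{g+1})\ge\alpha\alpha_0\,m_c(w_g)\ \text{ for all }c,\qquad m_c(w_1)\ge\alpha\alpha_0\,m_c(v_G)\ \text{ for fuel cells }c .
\end{equation}
If $Fv\ne0$, some $w_g$ is nonzero, and so $w_G\in\cH\setminus\{0\}$. Applying~\eqref{eq:chain} again, we see that all components of $T^2v$ belong to $\cH\setminus\{0\}$.

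Let $\mathcal R$ be the projection which sets $v_h$ to zero on the cells where the $h$-th column of $F$ vanishes. Then $T=T\mathcal R$, so $T$ has the same nonzero eigenvalues, with the same multiplicities, as $\tilde T=\mathcal RT$ acting on $\mathrm{Ran}\,\mathcal R$. A nonzero element $v$ of the cone $\mathcal R\cK^G$ satisfies $Fv\ne0$. Therefore $\tilde T^2=\mathcal RT^2$ maps it into the interior of this cone. We apply the Krein--Rutman theorem to $\tilde T^2$ and then to $\tilde T$. The spectral radius $k_N$ of $T$ is a positive, algebraically simple and strictly dominant eigenvalue, and it has an eigenvector $u_N\in(\cH\setminus\{0\})^G$. The adjoint problem has the same eigenvalues and is treated in the same way.
\end{proof}

\begin{lemma}\label{lem:levels}
There is $\gamma_0\ge2$, depending on the data but not on $\theta$, such that
\[
1/\gamma_0\le\lambda_N\le\gamma_0,\qquad \|u_N\|_c\le\gamma_0\,m_{c'}(u_{N,g})\quad\text{for all $g$ and all }c\sim c'.
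\]
The same holds for $u_N^*$, and for $\lambda$, $u$ and $u^*$.
\end{lemma}

\begin{proof}
The lower bound on $\lambda_N$ follows from $a(u_N,u_N)=\lambda_Nb(u_N,u_N)$ and coercivity. Now use~\eqref{eq:chain} with $v=\lambda_Nu_N$ and $w=u_N$. In a fuel cell, it gives $\lambda_N(\alpha\alpha_0)^G\le1$ and shows that the means of all groups are comparable. The definition of $\cH$ carries this comparison to any cell in at most $R$ steps, and bounds the norms by the means. For the exact problem, take $W=H^1(\Omega)$.
\end{proof}

\section{{\it A priori} and {\it a posteriori} error estimation}\label{sec:err}

In Section~\ref{sec:lift}, we replace the reduced eigenvectors by pointwise positive functions. Section~\ref{sec:entropy} gives the identity which takes the place of the min-max principle. The two error estimates are derived from it in Sections~\ref{sec:apost} and~\ref{sec:apriori}.

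The constants are fixed in the following order. We take $\gamma=2\gamma_0^2$, then $\tau=\tau(\gamma)$ as in Lemma~\ref{lem:weight}, then $\theta=1/(2\max(C_1,C_\tau))$, and finally $H$ small. All of them depend only on the data. We fix a uniformly Lipschitz partition of unity $(\chi_c)$ on $\Omega$, with $\chi_c=0$ outside $c^+$. By the definition of $r_N$, and with $p_c=\|u_N\|_c$,
\begin{equation}\label{eq:res}
|\ell_N(u_N,w)|\le Cr_N\sum_cp_c\|w\|_{H^1(c)}\qquad\forall w\in H^1(\Omega)^G.
\end{equation}
We also write $p_c^*=\|u_N^*\|_c$ and $\delta=\lambda_N-\lambda$. By Lemma~\ref{lem:levels}, $|k-k_N|\le C|\delta|$ and $|\delta|\le C$.

\subsection{Lifting of the reduced eigenvectors}\label{sec:lift}

Products, quotients and powers of vector-valued functions are taken componentwise. We say that $v\in H^1(\Omega)^G$ is \emph{tame} if $v_g\asymp\|v\|_c>0$ almost everywhere on $c^+$, for all $g$ and $c$. A quotient of tame functions is tame.

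Let $a^\tau=\sum_ga_g^\tau$ and $M=\tau I+\Sigma+\lambda_NF$, so that $\ell_N(v,w)=a^\tau(v,w)-(Mv,w)$. With $S_\tau$ and $P$ acting group by group, we set
\[
z=S_\tau Mu_N,\qquad e=z-u_N .
\]
Then $u_N=Pz$ and, for all $w\in H^1(\Omega)^G$,
\begin{equation}\label{eq:ze}
a^\tau(e,w)=-\ell_N(u_N,w),\qquad \ell_N(z,w)=-(Me,w).
\end{equation}
We define $z^*$ and $e^*$ similarly from $u_N^*$.

\begin{lemma}\label{lem:lift}
The function $z$ is tame, and $\|z\|_c\asymp p_c$. For all $c$, $g$ and $\vartheta\in H^1(\Omega)\cap L^\infty(\Omega)$,
\begin{align}
\|e\|_{H^1(c)}&\le C\min(\eta,r_N)\,p_c,\label{eq:e}\\
\|z_g\vartheta\|_{H^1(c)}&\le Cp_c\|\vartheta\|_{H^1(c^+)}.\label{eq:mult}
\end{align}
The same holds for $z^*$. The eigenvectors $u$ and $u^*$ are tame, and satisfy~\eqref{eq:mult} with $\|u\|_c$ and $\|u^*\|_c$ in place of $p_c$.
\end{lemma}

\begin{proof}
Fix $c$ and consider the $\gamma$-weight
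\begin{equation}\label{eq:rho}
\rho_{c'}=2^{-|c-c'|}/p_{c'} .
\end{equation}
By~\eqref{eq:sum}, $\sum_{c'}\rho_{c'}^2p_{c'}^2\le C$. Lemma~\ref{lem:weight}(iii) gives $\|z\|_\rho\le C$ and $\|e\|_\rho\le C\eta$. Lemma~\ref{lem:weight}(i), together with~\eqref{eq:res} and~\eqref{eq:ze}, gives $\|e\|_\rho\le Cr_N$. This proves~\eqref{eq:e} and $\|z\|_{H^1(c)}\le Cp_c$. By Lemma~\ref{lem:DGM}, $z_g\le Cp_c$ on $c$.

The source $f=(Mu_N)_g$ belongs to $\cK$, and $m_c(f)\ge p_c/\gamma_0$. By the choice of $\theta$, Lemma~\ref{lem:cont} applies to each $1_{c'}f$. Hence $z_g\ge S_\tau(1_cf)\ge p_c/C$ on $c$, and $z$ is tame.

Let $\phi=\chi\vartheta$, where $\chi$ is the cut-off in the proof of Lemma~\ref{lem:eta}. Testing the equation of $z_g$ with $\phi^2z_g$, we get
\[
\alpha\|\phi\nabla z_g\|^2\le Cp_c\|\phi\nabla z_g\|\,\|\phi\|_{H^1}+Cp_c^2\big(\|\phi\|_{H^1}^2+\|\phi\|_{L^4}^2\big).
\]
Since $H^1\subset L^4$ on each cell, \eqref{eq:mult} follows. For $u$, take $W=H^1(\Omega)$, in which case $z=u$.
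\end{proof}

\begin{remark}
We do not bound $u-u_N$, which is sensitive to the gap. There is however a uniform backward estimate. By~\eqref{eq:ze}, $z$ is an exact positive eigenvector, with eigenvalue $\lambda_N$, of the problem in which $\sigma_g$ is replaced by $\sigma_g+(Me)_g/z_g$. By~\eqref{eq:e}, this perturbation has norm at most $Cr_N$ in each $L^2(c)$.
\end{remark}

\subsection{An entropy identity}\label{sec:entropy}

For exact eigenvectors, the next identity is a stationary form of the general relative entropy identity of Michel, Mischler and Perthame~\cite{MMP}. The feature we exploit is that the exponent $t$ is free. Its sign will be matched with the sign of $\delta$, and its size will balance the direct and adjoint errors.

\begin{lemma}\label{lem:entropy}
Let $v,v^*,\varphi$ be tame, let $|t|\le1/2$, and let $\tilde\ell=a-\zeta b$ with $\zeta\ge0$. Then
\begin{equation}\label{eq:entropy}
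\tilde\ell(v\varphi,v^*\varphi^t)=t\,\cI+\frac t{1+t}\,\tilde\ell(v,v^*\varphi^{1+t})+\frac1{1+t}\,\tilde\ell(v\varphi^{1+t},v^*),
\end{equation}
where
\[
\cI=\sum_g\int_\Omega D_gv_gv_g^*\varphi_g^{t-1}|\nabla\varphi_g|^2+\sum_{g\ne h}\int_\Omega(\Sigma+\zeta F)_{gh}\,v_hv_g^*\int_{\varphi_g}^{\varphi_h}(\varphi_h-r)\,r^{t-1}dr\ \ge0 .
\]
Moreover, set
\[
\bar\varphi_c=m_c(\varphi_1),\qquad o_c=\|\varphi/\bar\varphi_c-1\|_{H^1(c^{++})},\qquad \pi_c=\|v\|_c\|v^*\|_c\,\bar\varphi_c^{1+t},\qquad \cM=\sum_c\pi_c .
\]
Then, for $|t'|\le3/2$,
\begin{equation}\label{eq:osc}
\sum_c\pi_co_c^2\le C\,\cI,\qquad b(v\varphi,v^*\varphi^t)\ge\cM/C,\qquad \|\varphi^{t'}-\bar\varphi_c^{t'}\|_{H^1(c^{++})}\le C|t'|\,\bar\varphi_c^{t'}o_c .
\end{equation}
\end{lemma}

\begin{proof}
We subtract the last two terms of~\eqref{eq:entropy} from the left-hand side and compare the integrands. The boundary terms and the diagonal terms of order zero cancel, because the two fractions add up to $1$. The drift terms cancel by the product rule. For the diffusion term, with the index $g$ omitted,
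\[
\nabla(v\varphi)\cdot\nabla(v^*\varphi^t)=\varphi^{1+t}\nabla v\cdot\nabla v^*+t\varphi^tv^*\nabla v\cdot\nabla\varphi+\varphi^tv\nabla\varphi\cdot\nabla v^*+t\,vv^*\varphi^{t-1}|\nabla\varphi|^2,
\]
and the first three terms cancel. For $g\ne h$, the factor of $(\Sigma+\zeta F)_{gh}v_hv_g^*$ is
\[
\frac{\varphi_h^{1+t}-\varphi_g^{1+t}}{1+t}-\varphi_g^t(\varphi_h-\varphi_g)=t\int_{\varphi_g}^{\varphi_h}(\varphi_h-r)\,r^{t-1}dr
\]
by Taylor's formula. This proves~\eqref{eq:entropy}.

By tameness and $\Sigma_{g+1,g}\ge\alpha$, the contribution of the cell $c$ to $\cI$ is at least
\[
\frac{\pi_c}{C\bar\varphi_c^2}\Big(\sum_g\|\nabla\varphi_g\|_c^2+\sum_{g<G}\|\varphi_{g+1}-\varphi_g\|_c^2\Big).
\]
The first bound in~\eqref{eq:osc} follows from the Poincar\'e inequality on $c^{++}$, since $\pi_c\asymp\pi_{c'}$ and $\bar\varphi_c\asymp\bar\varphi_{c'}$ for $c\sim c'$. Each fuel cell contributes at least $\pi_c/C$ to $b(v\varphi,v^*\varphi^t)$, and every cell is within distance $R$ of a fuel cell, which gives the second bound. The third is the chain rule, as $\varphi_g\asymp\bar\varphi_c$ on $c^{++}$.
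\end{proof}

\subsection{{\it A posteriori} estimate}\label{sec:apost}

\begin{proof}[Proof of Theorem~\ref{th:main}(iii)]
Exchanging the direct and adjoint problems if necessary, we assume $r_N^*\le r_N$. We may also assume $\delta\ne0$. Let $s\in(0,1/2]$ and $t=s\,\mathrm{sign}\,\delta$. We apply Lemma~\ref{lem:entropy} with $\tilde\ell=\ell_N$, $v=z$, $v^*=z^*$ and $\varphi=u/z$. Since $\ell_N(u,\cdot)=-\delta\,b(u,\cdot)$, we obtain
\begin{equation}\label{eq:post1}
|\delta|\,b(u,z^*\varphi^t)+s\,\cI\le2s\,|\ell_N(z,z^*\varphi^{1+t})|+2\,|\ell_N(z\varphi^{1+t},z^*)| .
\end{equation}

Let $y=z^*\varphi^{1+t}$. Near a cell $c$, we compare $y$ with a multiple of $u_N^*$:
\[
y^{(c)}=y-\bar\varphi_c^{1+t}u_N^*=z^*\big(\varphi^{1+t}-\bar\varphi_c^{1+t}\big)+\bar\varphi_c^{1+t}e^* .
\]
By~\eqref{eq:e}, \eqref{eq:mult} and~\eqref{eq:osc},
\[
\|y^{(c)}\|_{H^1(c^+)}\le Cp_c^*\,\bar\varphi_c^{1+t}(o_c+r_N^*).
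\]
By~\eqref{eq:Pi}, the same bound holds for $\|y-\Pi y\|_{H^1(c)}$. Galerkin orthogonality and the partition of unity give
\[
\ell_N(z,y)=\ell_N(u_N,y-\Pi y)+\sum_c\ell_N(\chi_ce,y^{(c)})+\sum_c\bar\varphi_c^{1+t}\,\ell_N(\chi_ce,u_N^*).
\]
We bound the first term by~\eqref{eq:res}, the second by~\eqref{eq:e}, and the third by~\eqref{eq:e} and the definition of $r_N^*$. With $x=\sqrt{\cI/\cM}$, the Cauchy--Schwarz inequality and~\eqref{eq:osc} yield
\[
|\ell_N(z,y)|\le Cr_N\sum_c\pi_c(o_c+r_N^*)\le Cr_N(x+r_N^*)\cM .
\]
Symmetrically, $|\ell_N(z\varphi^{1+t},z^*)|\le Cr_N^*(x+r_N)\cM$. Dividing~\eqref{eq:post1} by $\cM$, we get
\begin{equation}\label{eq:final}
|\delta|+sx^2\le C\big(r_Nr_N^*+(s\,r_N+r_N^*)\,x\big).
\end{equation}
Young's inequality eliminates $x$:
\[
|\delta|\le C\big(r_Nr_N^*+s\,r_N^2+(r_N^*)^2/s\big)\qquad\text{for all }s\in(0,1/2].
\]
We conclude by taking $s=r_N^*/(2r_N)$, or by letting $s\to0$ if $r_N^*=0$.
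\end{proof}

\subsection{{\it A priori} estimate}\label{sec:apriori}

\begin{proof}[Proof of Theorem~\ref{th:main}(ii)]
We may assume $\varepsilon_N^*\le\varepsilon_N$ and $\delta\ne0$. Note that $\varepsilon_N\le C$, by~\eqref{eq:mult} with $\vartheta=1$. Let $s\in(0,1/2]$ and $t=-s\,\mathrm{sign}\,\delta$. We now apply Lemma~\ref{lem:entropy} with the form $\ell=a-\lambda b$, and with $v=u$, $v^*=u^*$ and $\varphi=z/u$. For $y=u^*\varphi^t$, the identity reduces to $\ell(z,y)=t\,\cI$. On the other hand, \eqref{eq:ze} and Galerkin orthogonality give
\[
\ell(z,y)-\ell(e,y)-\delta\,b(u_N,y)=\ell_N(u_N,y)=-a^\tau(e,y-\Pi y).
\]
Therefore
\begin{equation}\label{eq:pri1}
\delta\,b(u_N,y)-t\,\cI=a^\tau(e,y-\Pi y)-\ell(e,y).
\end{equation}
Set $q_c=\|u^*\|_c\,(p_c/\|u\|_c)^t$ and $\rho_c=\sqrt{q_c/p_c}$. Then $y_g\asymp q_c$ on $c$ and $\pi_c\asymp p_cq_c$. By Lemma~\ref{lem:levels}, $\rho_c\le\gamma_0^{3/2}\rho_{c'}$ for $c\sim c'$, so $\rho$ is a $\gamma$-weight. By~\eqref{eq:e}, $|b(e,y)|\le C\eta\cM$. Together with~\eqref{eq:osc}, this gives $b(u_N,y)\ge\cM/C$ for small $H$. Let again $x=\sqrt{\cI/\cM}$.

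We first bound the right-hand side of~\eqref{eq:pri1} in terms of $\|e\|_\rho$. Let $y^{(c)}=y-\bar\varphi_c^tu^*$. By~\eqref{eq:mult}, \eqref{eq:osc} and~\eqref{eq:Pi},
\[
\|y^{(c)}\|_{H^1(c^+)}\le Cq_c\,s\,o_c,\qquad \|y-\Pi y\|_{H^1(c)}\le Cq_c(\varepsilon_N^*+s\,o_c).
\]
Since $\ell(\cdot,u^*)=0$, we have $\ell(e,y)=\sum_c\ell(\chi_ce,y^{(c)})$. The two terms on the left of~\eqref{eq:pri1} have the same sign, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:pri2}
|\delta|+sx^2\le C\,\frac{\|e\|_\rho}{\sqrt{\cM}}\,(\varepsilon_N^*+sx).
\end{equation}

We next bound $\|e\|_\rho$. Let $z^{(c)}=z-\bar\varphi_cu=u(\varphi-\bar\varphi_c)$, so that $\|z^{(c)}\|_{H^1(c^+)}\le Cp_co_c$. This function solves
\[
a^\tau(z^{(c)},w)=\big(Mz^{(c)}-Me+\delta\,\bar\varphi_cFu,\ w\big)\qquad\forall w\in H^1(\Omega)^G.
\]
We apply Lemma~\ref{lem:eta} to its components, and~\eqref{eq:Pi} to $\bar\varphi_cu$:
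\[
\|z-\Pi z\|_{H^1(c)}\le Cp_c\,\varepsilon_N+C\eta\big(p_co_c+\|e\|_{c^+}+|\delta|p_c\big).
\]
Since $e=z-Pz$, Lemma~\ref{lem:weight}(ii) gives $\|e\|_\rho\le C(\varepsilon_N+\eta x+\eta|\delta|)\sqrt{\cM}+C\eta\|e\|_\rho$. The last term is absorbed for small $H$, and~\eqref{eq:pri2} becomes
\[
|\delta|+sx^2\le C(\varepsilon_N+\eta x+\eta|\delta|)(\varepsilon_N^*+sx).
\]
As $\varepsilon_N^*$ and $|\delta|$ are bounded, the terms $\eta sx^2$, $\eta|\delta|\varepsilon_N^*$ and $\eta|\delta|sx$ are at most $C\eta(|\delta|+sx^2)$. They are absorbed as well, for $H$ small independently of $s$. What remains is~\eqref{eq:final} with $\varepsilon_N,\varepsilon_N^*$ in place of $r_N,r_N^*$, and we conclude in the same way.
\end{proof}

\section{Application to loading patterns}\label{sec:app}

We finally return to the many-query problem. In Section~\ref{sec:all}, we build one local space which serves for all loadings. In Section~\ref{sec:counter}, we show what can happen with global snapshots.

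\subsection{One reduced space for all loadings}\label{sec:all}

\begin{theorem}\label{th:dim}
There are $q$, depending only on $(d,G)$, and $C$, depending only on $(d,G,\alpha,R)$, with the following property. For every core with $K$ cells and every $\epsilon\in(0,1/2)$, there is a space $\V$ with
\[
\dim\V\le CK\,|\log\epsilon|^q
\]
such that, for every admissible loading, Theorem~\ref{th:main} applies, $r_Nr_N^*\le\epsilon$ and $|k-k_N|\le\epsilon$.
\end{theorem}

\begin{remark}
Up to translation, the construction uses a bounded number of spaces $W_x$, each defined by problems on one small patch. It needs neither a training set of loadings nor a solve on the whole core. A loading which maximizes $k_N$ in any admissible family maximizes $k$ in this family up to $2\epsilon$. The exponent $q$ given by the proof is large.
\end{remark}

\begin{proof}
We use Proposition~\ref{prop:loc}, with a value $H\le H_0$ which depends only on the data and is fixed below. Constants which depend on $H$ are written $C_H$. Let $n\ge1$ be an integer.

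\emph{Local problems.} For a vertex $x$, let $\omega^j=\Omega\cap\big(x+(2-j/n)H(-1,1)^d\big)$ for $0\le j\le n$, so that $\omega^n$ is the interior of $\omega_x$. Let $X$ be the space of the $w\in H^1(\Omega)^G$ which vanish outside $\omega^0$. Since $4H<1$, the Friedrichs and trace inequalities, used in each cell, give $\|w\|\le4H\|\nabla w\|$ and $\|w\|_{\partial\Omega}^2\le CH\|\nabla w\|^2$ on $X$.

The set $\omega^0$ meets at most $2^d$ cells. On $H^1(\omega^0)^G\times X$, the form $\ell_N$ and its adjoint therefore belong to a family $\ell^\nu$, where $\nu$ lists the local coefficients. By Lemma~\ref{lem:levels}, we can let $\nu$ range over a fixed product $\mathcal B\subset\R^m$ of compact intervals, with $D_g\ge\alpha$, $\kappa\ge0$ and $m=m(d,G)$. For $H$ small, $\mathrm{Re}\,\ell^\nu(w,\bar w)\ge\frac\alpha4\|\nabla w\|^2$ on the complexification of $X$, for all $\nu$ in a fixed complex neighbourhood of $\mathcal B$. So each $v\in H^1(\omega^0)^G$ splits uniquely as
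\[
v=v_0+v_1,\qquad v_1\in X,\qquad \ell^\nu(v_0,w)=0\quad\forall w\in X .
\]
The operator $\cS(\nu):v\mapsto v_0|_{\omega^n}$, from $H^1(\omega^0)^G$ to $H^1(\omega^n)^G$, is bounded and holomorphic in $\nu$ on this neighbourhood.

\emph{Low-rank approximation.} We follow the argument of~\cite{BH,BL}. For $\nu\in\mathcal B$, the Caccioppoli inequality gives $\|\nabla v_0\|_{\omega^{j+1}}\le C_Hn\|v_0\|_{\omega^j}$. Divide $\omega^0$ into cubes of side $H/(nJ)$, where $J$ is an integer, and suppose that $v_0$ has zero mean on each of them. If $J$ is large in terms of $C_H$, the Poincar\'e inequality gives $\|v_0\|_{\omega^{j+1}}\le\frac12\|v_0\|_{\omega^j}$ for all $j$. Thus $\cS(\nu)$ has norm at most $C_Hn2^{-n}$ on a closed subspace of codimension at most $C_Hn^d$. It is therefore within $C_Hn2^{-n}$ of an operator of rank at most $C_Hn^d$.

Tensor Chebyshev interpolation of $\cS$ on $\mathcal B$, with $n^m$ nodes, has error at most $C_He^{-n/C_H}$ and Lebesgue constant at most $Cn^m$. Let $Z_x\subset H^1(\omega^n)$ be spanned by the affine functions and by the components of the ranges of the low-rank approximations at these nodes. Then $\dim Z_x\le C_Hn^{m+d}$ and, for all $\nu\in\mathcal B$,
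\begin{equation}\label{eq:width}
\inf_{w\in Z_x^G}\tn{v_0-w}_{\omega^n}\le C_He^{-n/C_H}\|v\|_{H^1(\omega^0)} .
\end{equation}
We take $W_x=\Theta_xZ_x$, which makes sense because $\Theta_xv$ depends only on $v|_{\omega_x}$. Then $\dim\V\le C_HKn^{m+d}$.

\emph{Residuals.} Fix an admissible loading, and split the lifting $z$ as $z_0+z_1$ on $\omega^0$ with respect to $\ell_N$. By~\eqref{eq:ze}, $\frac\alpha4\|\nabla z_1\|^2\le\ell_N(z,z_1)=-(Me,z_1)$, so that $\tn{z_1}_{\omega^0}\le CH\|e\|_{\omega^0}$. We have $z-\Pi z=\sum_x(I-\Pi_x)\Theta_xz$, and the patches have bounded overlap. Hence~\eqref{eq:width} and Lemma~\ref{lem:weight}(ii) give, for the weight~\eqref{eq:rho},
\[
\|e\|_\rho\le C\|z-\Pi z\|_\rho\le CH\|e\|_\rho+C_He^{-n/C_H}\|z\|_\rho .
\]
We fix $H$ so that, in addition, $CH\le1/2$. Since $\|z\|_\rho\le C$, we obtain $\|e\|_{H^1(c)}\le Ce^{-n/C}p_c$ for every cell. By~\eqref{eq:ze}, $r_N\le Ce^{-n/C}$, and the same holds for $r_N^*$. The result follows from Theorem~\ref{th:main}(iii) with $n=\lceil C|\log\epsilon|\rceil$.
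\end{proof}

\subsection{A two-group counterexample for global snapshots}\label{sec:counter}

Spurious eigenvalues have been observed in reduced multigroup models~\cite{GR}, and numerical experience reported in~\cite{Apollo} suggests that they are avoided when adjoint snapshots are included. The next result shows that this is not always so. In particular, Theorem~\ref{th:main}(ii) does not extend to general Galerkin spaces, with any constant.

\begin{proposition}\label{prop:counter}
There are a core and two loadings $\mu,\mu'$, admissible for some $\alpha$, with $G=2$ and no drift, such that the reduced problem at $\mu$ on
\[
\V=\mathrm{Span}\{u_\mu,u_\mu^*,u_{\mu'},u_{\mu'}^*\}
\]
has an eigenvalue of modulus less than $\lambda_\mu/3$. Thus $\varepsilon_N=\varepsilon_N^*=0$, but $|k_N|>3k$.
\end{proposition}

\begin{proof}
Let $\Omega=(-L,L)\times(0,1)$ with $L$ an integer, $\kappa=0$ and $D_g=\sigma_g=1$. The only nonzero entries of $\Sigma$ and $F$ are $\Sigma_{21}=s$ and $F_{12}=f$. For $\mu'$, take $(s,f)=(1/2,1)$ everywhere. Then $u_{\mu'}=(1,1/2)$ and $u_{\mu'}^*=(1/2,1)$ span the constant vectors. For $\mu$, take $(s,f)=(1/2,\epsilon)$ for $x_1<0$ and $(s,f)=(\epsilon,1)$ for $x_1>0$. Both loadings are admissible for $0<\epsilon\le1/2$, with $\alpha=\epsilon$ and $R=0$. The principal eigenvectors depend only on $x_1$, so we work on $(-L,L)$.

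We first consider $\epsilon=0$. The Neumann inverse $\mathcal G$ of $-\partial^2+1$ has the symmetric kernel $\cosh(L-x)\cosh(L+y)/\sinh2L$ for $y<x$. The nonzero spectrum of the operator $T$ of the exact problem is that of $\mathcal Gs\mathcal Gf$, which has rank one. Let
\[
h_\pm=1_{\{\pm x>0\}}\cosh(L-|x|),\qquad I_L=\frac{\|h_+\|^2}{\sinh2L}\xrightarrow[L\to\infty]{}\frac14 .
\]
Since $\mathcal Gh_\pm=I_Lh_\mp$ on $\{\pm x<0\}$, the only nonzero eigenvalue, which is simple, and its eigenvectors are
\[
k=\tfrac12I_L^2\xrightarrow[L\to\infty]{}\tfrac1{32},\qquad u=\big(\mathcal Gh_+,\tfrac12I_L\mathcal Gh_-\big),\qquad u^*=\big(\tfrac12I_L\mathcal Gh_-,\mathcal Gh_+\big).
\]
The norms of $\mathcal Gh_\pm$ in $L^1$, $L^2$ and $H^1$ are all of order $e^L$, and $|(u,u^*)|\le I_L\|u\|\|u^*\|$. Hence $\|v\|_{L^1}+\|v\|_{H^1}\le C\|v\|$ on $\mathrm{Span}\{u,u^*\}$, uniformly for large $L$.

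Complete an $L^2$-orthonormal basis of this plane by the constant vectors $(2L)^{-1/2}(1,0)$ and $(2L)^{-1/2}(0,1)$. In this basis of $\V$, the matrices $A_N$ and $B_N$ of $a$ and $b$ are bounded, $A_N$ is uniformly coercive, and the off-diagonal $2\times2$ blocks are $O(L^{-1/2})$. The blocks associated with the constants are
\[
\begin{pmatrix}1&0\\-1/4&1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}0&1/2\\0&0\end{pmatrix}.
\]
So $A_N^{-1}B_N$ is within $O(L^{-1/2})$ of a bounded block diagonal matrix with the eigenvalue $1/8$. It therefore has an eigenvalue which tends to $1/8$, and whose modulus exceeds $3k$ for large $L$. Fix such an $L$. The simple eigenvalue $k$, its eigenvectors and the reduced matrices depend continuously on $\epsilon$, so the strict inequality persists for small $\epsilon>0$.
\end{proof}

In this example, a global basis function lets the fuel of one half of the core use the moderator of the other half, however far apart they are. The locality condition of Definition~\ref{def:local} rules out such couplings.

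\end{document}
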